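# A short proof of the sharp bounds on the bias of sample quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. samples with finite positive variance and $1\le j<n$, we give an elementary proof of the Okolewski–Rychlik bounds on the bias of the $j$th order statistic as an estimator of the quantile of order $j/n$. The exceptional cases and the extremal distributions are included. The proof rests on a comparison of conditional means and one integral formula.

*MSC:* 62G30

*Keywords:* Sample quantile; Order statistic; Bias; Conditional mean; Stochastic order

## 1. Results

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function $F$, upper quantile function $F^{-1}$, mean $\mu$ and standard deviation $0<\sigma<\infty$. Fix $1\le j<n$ and put $p=j/n$. Let $q$ be any quantile of order $p$, that is, $F^{-1}(p-)\le q\le F^{-1}(p)$. We write $X_{j:n}$ for the $j$th order statistic. In the standard uniform case its distribution function is denoted by $F_{j:n}$, and its density is

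$$f_{j:n}(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}.$$

Okolewski and Rychlik (2001) found the sharp bounds on the bias of $X_{j:n}$. Apart from two families of exceptions to the lower bound, they are

$$-\frac{F_{j:n}(p)}{\sqrt{p(1-p)}}\le\frac{EX_{j:n}-q}{\sigma}\le\frac{1-F_{j:n}(p)}{\sqrt{p(1-p)}}.\tag{1}$$

Their proof uses the convex minorant inequality of Moriguti (1953), together with variation diminishing theorems going back to Schoenberg (1959) and to Barlow and Proschan (1966). Bounds of this kind were later used for selecting quantile estimators by Bieniek and Pańczyk (2023) and Pańczyk (2023). The purpose of this note is to prove all three propositions of Okolewski and Rychlik without those tools. We restate the propositions with the role of $q$ made explicit.

**Proposition 1.** (i) *The upper bound in* (1) *is valid for all* $1\le j<n$.

(ii) *The lower bound in* (1) *is valid for* $3\le j<n$ *and for* $2=j<n\le6$.

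*The distribution*

$$P\left(X=\mu-\sigma\sqrt{\tfrac{1-p}{p}}\right)=p,\qquad P\left(X=\mu+\sigma\sqrt{\tfrac{p}{1-p}}\right)=1-p\tag{2}$$

*gives equality in* (i) *when $q$ is its smaller atom, and in* (ii) *when $q$ is its larger atom. Neither bound can be improved by requiring the quantile to be unique.*

In the two remaining cases the extremal distribution functions have a common form. With $z=C(x-\mu)/\sigma$, and with $t$ and $C$ specified below, it is

$$F(x)=\begin{cases}0,& z<-f_{j:n}(t),\\ f_{j:n}^{-1}(-z),& -f_{j:n}(t)\le z<-f_{j:n}(p),\\ p,& -f_{j:n}(p)\le z<F_{j:n}(p)/(1-p),\\ 1,& z\ge F_{j:n}(p)/(1-p),\end{cases}\tag{3}$$

where $f_{j:n}^{-1}$ is the inverse of $f_{j:n}$ restricted to $[t,p]$.

**Proposition 2.** *If $j=1<n$, then $EX_{1:n}-q\ge-A(n)\sigma$, where*

$$A^2(n)=\frac{n^2}{2n-1}F_{1:2n-1}(p)+\frac{n}{n-1}F_{1:n}^2(p).$$

*Equality holds for* (3) *with $t=0$, $C=A(n)$ and $q=F^{-1}(p)$.*

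**Proposition 3.** *If $j=2$ and $n\ge7$, then the equation*

$$[(n-1)^2x^2+(n-2)x+1](1-x)^{n-2}=1\tag{4}$$

*has exactly one root $x_n$ in $(0,1)$, and $1/(n-1)<x_n<2/n$. Moreover, $EX_{2:n}-q\ge-B(n)\sigma$, where*

$$B^2(n)=x_nf_{2:n}^2(x_n)+\frac{(n-1)n^2}{(2n-1)(2n-3)}\big[F_{3:2n-1}(p)-F_{3:2n-1}(x_n)\big]+\frac{n}{n-2}F_{2:n}^2(p).$$

*Equality holds for* (3) *with $t=x_n$, $C=B(n)$ and $q=F^{-1}(p)$.*

## 2. Remarks

1. The hardest step of the original proof is its Lemma 4, which decides when the lower bound in (1) applies. That lemma is proved by applying a sign change theorem to difference quotients, passing to a Poisson limit, and inspecting $j=2,\dots,6$ separately. A second sign change theorem gives the uniqueness of $x_n$. Here both facts are read off formula (6). The two bounds in (1) then follow from the single identity (8), and no minorant has to be determined.

2. The ingredients are classical. The quantity $jR(u)$ of Section 3 is the ratio of a binomial tail to its leading term (see, e.g., Mott-Smith, 1964), and (6) is a rescaled incomplete beta integral. Lemma 2 is the usual stochastic order comparison, which is also the simplest instance of Moriguti's inequality. Related comparisons were used by Papadatos (1997) for nonnegative populations, and by Balakrishnan and Rychlik (2006) for bounds in terms of truncated means. For inequalities such as (7), see Mallows and Richter (1969). The weight $w$ in the last proof is, up to sign, the derivative of the minorant found by Okolewski and Rychlik. I know of no earlier proof along the present lines, but I have not been able to compare it with the full texts of the two 2023 works.

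3. Under the restrictions on $j$ and $n$ in Proposition 1, the intermediate bounds (9) and (10) need only a finite mean. They measure the bias in units of $b-a$, the distance between the means of $F^{-1}$ on the two sides of $p$. For $r\ge1$, Jensen's inequality gives
$$(b-a)^r\,[p(1-p)^r+(1-p)p^r]\le E|X-\mu|^r,$$
with equality for (2). This yields the versions of (1) for other central moments, whose existence was noted by Okolewski and Rychlik (2001, Remark 5).

## 3. Proofs

Write $Q=F^{-1}$, $G=F_{j:n}$ and $g=f_{j:n}$. If $V$ has density $g$, then $Q(V)$ is distributed as $X_{j:n}$. The density $g$ is bounded. It increases up to $(j-1)/(n-1)<p$ and strictly decreases afterwards. Put

$$R(u)=\frac{G(u)}{u\,g(u)},\qquad 0<u<1.\tag{5}$$

**Lemma 1.** *The function $R$ is continuous and strictly increasing. We have $R(p)<1$ if $3\le j<n$ or $2=j<n\le6$, and $R(p)>1$ if $j=2$ and $n\ge7$.*

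**Proof.** Let $m=n-j\ge1$. Since $G(u)=u\int_0^1g(su)\,ds$,

$$R(u)=\int_0^1s^{j-1}\Big(1+(1-s)\frac{u}{1-u}\Big)^m ds.\tag{6}$$

This proves the first claim. At $u=p$ the second factor of the integrand is $(1+j(1-s)/m)^m$, which increases with $m$ to $e^{j(1-s)}$. Since $se^{1-s}\le1$ and $e^3<22$, for $j\ge3$ we get

$$R(p)\le\int_0^1s^{j-1}e^{j(1-s)}\,ds\le\int_0^1s^2e^{3(1-s)}\,ds=\frac{2e^3-17}{27}<1.$$

For $j=2$, monotonicity in $m$ leaves only $m=4$ and $m=5$ to check. The binomial theorem gives $R(p)=\sum_{k=0}^m\binom mk\frac{(2/m)^k}{(k+1)(k+2)}$, so that

$$\begin{aligned}m=4:&\quad R(p)=\tfrac12+\tfrac13+\tfrac18+\tfrac1{40}+\tfrac1{480}=\tfrac{473}{480}<1,\\ m=5:&\quad R(p)>\tfrac12+\tfrac13+\tfrac2{15}+\tfrac4{125}+\tfrac8{1875}=\tfrac{3761}{3750}>1.\qquad\square\end{aligned}$$

**Lemma 2.** (i) $E[Q(V)\mid V>p]\le\frac1{1-p}\int_p^1Q(u)\,du$.

(ii) *If $0<t<1$ and $R(t)\le1$, then* $E[Q(V)\mid V\le t]\ge\frac1t\int_0^tQ(u)\,du$.

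**Proof.** Of two pointwise ordered distribution functions, the smaller has the larger quantile function. It therefore gives the larger expectation to the nondecreasing function $Q$. So it suffices to compare the conditional distribution functions of $V$ with uniform ones.

(i) Given $V>p$, the distribution function of $V$ is concave on $[p,1]$. Hence it lies above its chord, which is the uniform distribution function on $[p,1]$.

(ii) As $R$ increases, $(G(u)/u)'=g(u)[1-R(u)]/u\ge0$ on $(0,t]$. Hence $G(u)/G(t)\le u/t$ there. $\square$

**Proof of Proposition 1.** Let $U$ be uniform on $(0,1)$, and put

$$\begin{aligned}a&=E[Q(U)\mid U\le p],&b&=E[Q(U)\mid U>p],\\ \alpha&=E[Q(V)\mid V\le p],&\beta&=E[Q(V)\mid V>p].\end{aligned}$$

Clearly $a,\alpha\le q\le b,\beta$. The conditional mean of $Q(U)$ given $\mathbf 1_{\{U\le p\}}$ has variance $p(1-p)(b-a)^2$. This cannot exceed $\sigma^2$, so

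$$b-a\le\frac{\sigma}{\sqrt{p(1-p)}}.\tag{7}$$

In the identity

$$EX_{j:n}-q=[1-G(p)](\beta-q)-G(p)(q-\alpha)\tag{8}$$

both products are nonnegative. Lemma 2(i) gives $\beta\le b$, so dropping the second product yields

$$EX_{j:n}-q\le[1-G(p)](b-a).\tag{9}$$

For $j$ and $n$ as in part (ii), Lemmas 1 and 2(ii) give $\alpha\ge a$, so dropping the first product yields

$$EX_{j:n}-q\ge-G(p)(b-a).\tag{10}$$

Together with (7), these prove (i) and (ii).

For (2), the atoms are $a=\alpha$ and $b=\beta$, and (7) is an equality. By (8), the choice $q=a$ gives equality in (9), and $q=b$ gives equality in (10). In either case, moving a small mass $\varepsilon$ from the other atom to $q$ makes $q$ the unique quantile of order $p$. Both $\sigma$ and $EX_{j:n}$ are continuous in $\varepsilon$, so the bound is approached as $\varepsilon\to0$. $\square$

**Proof of Propositions 2 and 3.** If $j=1$, put $t=0$. If $j=2$ and $n\ge7$, then $R(1/(n-1))<1$, because $g$ strictly increases up to $1/(n-1)$. By Lemma 1, the equation $R(x)=1$ has a unique root $t=x_n$ in $(0,1)$, and it lies in $(1/(n-1),p)$. Written out, this equation is

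$$1-(1-x)^n-nx(1-x)^{n-1}=n(n-1)x^2(1-x)^{n-2},$$

which rearranges to (4).

In both cases $G(t)=tg(t)$, and $g$ strictly decreases on $[t,p]$. Hence the function

$$w(u)=\begin{cases}g(\max\{u,t\}),&0<u<p,\\ -G(p)/(1-p),&p\le u<1,\end{cases}$$

is nonincreasing and has integral zero. Its $L^2$ norm $C$ satisfies

$$C^2=tg^2(t)+\int_t^pg^2(u)\,du+\frac{G^2(p)}{1-p}.$$

Thus $C=A(n)$ for $j=1$ and $C=B(n)$ for $j=2$, because

$$f_{1:n}^2=\frac{n^2}{2n-1}f_{1:2n-1},\qquad f_{2:n}^2=\frac{(n-1)n^2}{(2n-1)(2n-3)}f_{3:2n-1}.$$

The required bound is now

$$q-EX_{j:n}=\int_0^1(q-Q)g\,du\le\int_0^1(q-Q)w\,du=\int_0^1(\mu-Q)w\,du\le\sigma C.\tag{11}$$

The last step is the Schwarz inequality. The first inequality holds on each of three intervals separately:

- On $(0,t)$, if $t>0$, we have $w=G(t)/t$, and Lemma 2(ii) applies.
- On $(t,p)$ we have $w=g$.
- On $(p,1)$ we have $(q-Q)g\le0\le(q-Q)w$.

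Finally, take $Q=\mu-\sigma w/C$. This function is nondecreasing and right-continuous. It is the upper quantile function of (3), which therefore has mean $\mu$ and variance $\sigma^2$. It is constant on $(0,t)$ and equal to $q=Q(p)$ on $[p,1)$, and $\mu-Q$ is a positive multiple of $w$. Hence both inequalities in (11) become equalities. $\square$
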